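# Largest simplices in convex bodies by Gram–Schmidt orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a well-bounded convex body of dimension $n\ge2$, given by a weak separation oracle. Brieden, Gritzmann and Klee showed that a largest $j$-simplex in $K$ can be approximated in deterministic oracle-polynomial time within a factor of about $(n+1)^j$ in volume. We give a short proof that yields the smaller factor $(2.1\sqrt n)^j$ for all $1\le j\le n$. It uses only linear optimization, orthogonalization and two classical facts on determinants. We also give an elementary proof of their upper bound on the accuracy of deterministic algorithms, in a stronger form.

*MSC:* 52B55; 68W25; 15A15

*Keywords:* Simplex; Convex body; Oracle; Approximation; Gram–Schmidt orthogonalization

## 0. Introduction

Throughout, $n\ge2$ and $1\le j\le n$. We write $\|\cdot\|$ for the Euclidean norm of $\mathbb E^n$ and $\mathbb B^n$ for its unit ball. A *body* is a compact convex set with interior points. The volume of a simplex is measured in its affine hull, and $\sigma(K,j)$ is the greatest volume of a $j$-simplex in the body $K$. Thus $\sigma(K,1)$ is the diameter of $K$. Our task is the following:

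*Given $j$ and a well-bounded body $K$ presented by a weak separation oracle, find a $j$-simplex in $K$ whose volume is close to $\sigma(K,j)$.*

All algorithms are deterministic, and the model is recalled in Section 1. An algorithm that returns an estimate $\tilde\sigma$ has *accuracy* $\alpha_1/\alpha_2$ if it guarantees $\alpha_1\tilde\sigma\le\sigma(K,j)\le\alpha_2\tilde\sigma$, where $\alpha_1$ and $\alpha_2$ depend only on $n$ and $j$.

The main theorem of Brieden, Gritzmann and Klee [6, Theorem 2.4] provides an oracle-polynomial-time algorithm that, for given positive rationals $\mu,\nu$, finds a $j$-simplex $U\subset K$ with

$$\sigma(K,j)\le(1+\mu)(1+\nu)^j(n+1)^j\operatorname{vol}(U).\tag{1}$$

Their proof determines the largest simplices in an ellipsoid, approximates eigenvectors and regular simplices by rational data, and builds from these a special oracle for the shallow-cut ellipsoid method. We know of no later proof for bodies given by an oracle. Much better factors are known for the convex hull of an explicit list of points [9,15], but the algorithms concerned rely on that list.

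We prove that one can achieve

$$\sigma(K,j)\le(2.1\sqrt n)^j\operatorname{vol}(U).\tag{2}$$

Since $2.1\sqrt n<n+1$ for $n\ge2$, this implies (1) for all $\mu$ and $\nu$. The proof uses a box in place of the ellipsoids, and apart from one call on linear optimization as a subroutine it needs only rational linear algebra. That subroutine is the standard one of Grötschel, Lovász and Schrijver [10]. It rests on the ordinary ellipsoid method and is used unchanged. No result of [6] is used.

Several ingredients are familiar. Choosing each vertex far from the affine hull of its predecessors is the greedy method for point sets of Khachiyan [12], Packer [16] and Çivril and Magdon-Ismail [8]. Di Summa et al. [9] analyse it by means of an enclosing ellipsoid aligned with the Gram–Schmidt vectors, and Barequet and Har-Peled [3] obtain bounding boxes from successive approximate diameters. In the oracle model, Betke and Henk [4] estimate volume by an inscribed polytope and a circumscribed parallelotope found by linear optimization. Exchanging vertices until no fixed gain is possible is the device of Lenstra [14] and of Awerbuch and Kleinberg [1]. For $j=n$, a factor $(Cn)^{n/2}$ is implicit in these exchange methods.

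We add two observations. A vertex that is only *locally* farthest already yields a rectangular enclosing box. Moreover, this one box serves every $j$, provided that we keep the vertices belonging to its $j$ longest sides.

On the negative side, we show that an algorithm making at most $n^\beta$ oracle calls, where $\beta\ge2$, has accuracy at most $(110\beta\ln n/n)^{j/2}$. This contains [6, Theorem 3.4], whose proof depends on a theorem of Carl and Pajor [7]. For $j\ge2$, a gap of $(C\log n)^{j/2}$ remains between our two bounds, with $C$ depending on $\beta$.

Section 1 collects the tools, Section 2 proves (2), and Section 3 proves the upper bound.

## 1. Preliminaries

### 1.1. Oracles and linear optimization

We use the oracle Turing machine model of [10]. For $\varepsilon>0$ put

$$K(\varepsilon)=K+\varepsilon\mathbb B^n,\qquad K(-\varepsilon)=\{x: x+\varepsilon\mathbb B^n\subset K\}.$$

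A *well-bounded* body comes with positive rationals $r\le R$ such that $K\subset R\mathbb B^n$ and $K$ contains a ball of radius $r$, whose center is not given. The input size is $n$ plus the binary sizes of $r$ and $R$. Given rational $y$ and $\varepsilon>0$, a *weak separation oracle* either confirms that $y\in K(\varepsilon)$ or returns a rational $c$ with $\|c\|_\infty=1$ and $c^Tx\le c^Ty+\varepsilon$ on $K(-\varepsilon)$. In Sections 1 and 2, $K$ is always presented in this way.

**Proposition 1.1** [10, Corollary 4.2.7]. *Given $K$, a vector $c\in\mathbb Q^n$ and a rational $\varepsilon$ with $0<\varepsilon<r$, one can find in oracle-polynomial time a rational $y\in K(\varepsilon)$ such that $c^Tx\le c^Ty+\varepsilon$ for all $x\in K(-\varepsilon)$.*

To keep numbers short we round the output. For $c\ne0$, apply the proposition to $c/\|c\|_\infty$ and $\varepsilon/2$, and round each coordinate to the nearest multiple of $\varepsilon/n$. This moves the point by at most $\varepsilon/2$. The resulting point $y(c)$ therefore satisfies

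$$y(c)\in K(\varepsilon),\qquad c^Tx\le c^Ty(c)+\varepsilon\|c\|\quad\text{for all }x\in K(-\varepsilon).\tag{3}$$

It is a grid point of $2R\mathbb B^n$, so its size is bounded by a polynomial in the sizes of $K$ and $\varepsilon$, independently of $c$.

### 1.2. Volumes and determinants

The *Gram–Schmidt vectors* of affinely independent points $v_0,\dots,v_j$ are $u_1,\dots,u_j$, where $u_i$ is the component of $v_i-v_0$ orthogonal to $v_1-v_0,\dots,v_{i-1}-v_0$.

**Proposition 1.2.** *Let $S=\operatorname{conv}\{v_0,\dots,v_j\}$, and let $X$ be the $n\times j$ matrix with columns $v_i-v_0$ in some orthonormal basis. Then*

$$j!\operatorname{vol}(S)=\prod_{i=1}^j\|u_i\|=\det(X^TX)^{1/2}.$$

*For any $n\times j$ matrix $X$, with columns $x_1,\dots,x_j$,*

$$\sum_{|J|=j}(\det X_J)^2=\det(X^TX)\le\prod_{i=1}^j\|x_i\|^2,$$

*where $X_J$ consists of the rows indexed by $J$.*

The last two relations are the Cauchy–Binet formula and Hadamard's inequality.

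## 2. The lower bounds

We construct an $n$-simplex and a box whose sides are parallel to, and about twice as long as, the Gram–Schmidt vectors of the simplex. Up to small errors, the simplex lies in $K$ and $K$ lies in the box. We first show why such a pair is enough.

### 2.1. Largest $j$-simplices in boxes

**Lemma 2.1.** *Let $v_0,\dots,v_n$ be affinely independent, with Gram–Schmidt vectors $u_i$ of lengths $h_i$. Let $L$ be a body such that*

$$|u_i^T(x-v_0)|\le\lambda h_i^2\qquad(x\in L,\ 1\le i\le n).$$

*Let $I$ index $j$ largest numbers among $h_1,\dots,h_n$, and put $F=\operatorname{conv}\{v_i:i\in I\cup\{0\}\}$. Then*

$$\sigma(L,j)\le(2\lambda\sqrt n)^j\operatorname{vol}(F).$$

**Proof.** Use coordinates in the orthonormal basis $u_i/h_i$, and write $h_J=\prod_{i\in J}h_i$. In the edge matrix of $F$ at $v_0$, the rows indexed by $I$ form a triangular matrix with diagonal $(h_i)_{i\in I}$. By the Cauchy–Binet formula, $j!\operatorname{vol}(F)\ge h_I$.

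Now let $S$ be any $j$-simplex in $L$. The $i$th coordinate of each of its edges is at most $2\lambda h_i$ in absolute value. Its edge matrix is therefore $\operatorname{diag}(h_1,\dots,h_n)\,C$, where all entries of $C$ lie in $[-2\lambda,2\lambda]$. By Proposition 1.2,

$$(j!\operatorname{vol}(S))^2=\sum_{|J|=j}h_J^2(\det C_J)^2\le h_I^2\det(C^TC)\le h_I^2(4\lambda^2n)^j.\qquad\square$$

### 2.2. Finding the simplex and the box

The idea is to optimize in the direction of the current Gram–Schmidt vector. Either this produces a noticeably longer one, or it certifies a pair of walls of the box.

**Lemma 2.2.** *Given $K$ and a rational $\varepsilon$ with $0<\varepsilon\le r/200$, one can find in oracle-polynomial time affinely independent rational points $v_0,\dots,v_n\in K(\varepsilon)$ whose Gram–Schmidt vectors satisfy $\|u_i\|\ge r/2$ and*

$$|u_i^T(x-v_0)|\le1.02\,\|u_i\|^2\qquad(x\in K(-\varepsilon),\ 1\le i\le n).$$

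**Proof.** Let $v_0=y(c)$ for $c=(1,0,\dots,0)^T$. Suppose that $v_0,\dots,v_{i-1}$ have been found, and let $P$ be the orthogonal projection onto the orthogonal complement of $v_1-v_0,\dots,v_{i-1}-v_0$.

For a rational $u\ne0$ in the range of $P$, choose $w\in\{y(u),y(-u)\}$ to maximize $|u^T(w-v_0)|$, and put $u^+=P(w-v_0)$. Since $u^T(w-v_0)=u^Tu^+$, (3) gives

$$|u^T(x-v_0)|\le(\|u^+\|+\varepsilon)\|u\|\qquad(x\in K(-\varepsilon)).\tag{4}$$

As $K(-\varepsilon)$ contains a ball of radius $r-\varepsilon$, the left side is at least $(r-\varepsilon)\|u\|$ for some $x$. Also $w,v_0\in2R\mathbb B^n$. Hence

$$r/2\le\|u^+\|\le4R.\tag{5}$$

Start with a nonzero column $u$ of $P$ and replace it by $u^+$. Then go on replacing $u$ by $u^+$ as long as $\|u^+\|>1.01\|u\|$. By (5), this stops after $O(\log(8R/r))$ steps.

Let $v_i$ be the point $w$ that produced the final $u$. Then $u_i=P(v_i-v_0)=u$, and $\|u_i\|\ge r/2$ by (5). The required inequality follows from (4), because $\|u^+\|\le1.01\|u\|$ and $\varepsilon\le0.01\|u\|$.

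Every $P$ and $u$ is computed by rational linear algebra from at most $n+1$ of the grid points $y(c)$, and so has polynomial size. Lengths are compared through their squares. $\square$

It remains to move the simplex into $K$.

**Theorem 2.3.** *There is an oracle-polynomial-time algorithm that, given a well-bounded body $K\subset\mathbb E^n$ by a weak separation oracle and given $j$ with $1\le j\le n$, finds a $j$-simplex $U\subset K$ with rational vertices such that*

$$\operatorname{vol}(U)\le\sigma(K,j)\le(2.1\sqrt n)^j\operatorname{vol}(U).$$

**Proof.** Apply Lemma 2.2 with $\varepsilon=\delta/100$, where

$$\delta=\frac{r}{2(n+1)}\Bigl(\frac r{8R}\Bigr)^{n-1}$$

is a rational number of polynomial size. Let $z$ be the centroid of $T=\operatorname{conv}\{v_0,\dots,v_n\}$, let $F$ be the face of $T$ specified in Lemma 2.1, and output

$$U=0.99F+0.01z.$$

We first check that $U\subset K$. By Proposition 1.2, $T$ has volume at least $(r/2)^n/n!$, and its facets have volume at most $(4R)^{n-1}/(n-1)!$. So each height of $T$ is at least $(n+1)\delta$, and $z+\delta\mathbb B^n\subset T\subset K(\varepsilon)$. By convexity,

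$$0.99K(\varepsilon)+0.01z+\varepsilon\mathbb B^n=0.99K(\varepsilon)+0.01(z+\delta\mathbb B^n)\subset K+\varepsilon\mathbb B^n.$$

Comparing support functions, we may cancel $\varepsilon\mathbb B^n$ and obtain

$$0.99K(\varepsilon)+0.01z\subset K.\tag{6}$$

In particular $U\subset K$.

Next, if $a+r\mathbb B^n\subset K$, then $0.99K+0.01a\subset K(-\varepsilon)$, again by convexity. Therefore

$$\sigma(K(-\varepsilon),j)\ge0.99^j\sigma(K,j).\tag{7}$$

Lemma 2.1, with $L=K(-\varepsilon)$ and $\lambda=1.02$, now gives

$$\sigma(K,j)\le\Bigl(\frac{2.04\sqrt n}{0.99}\Bigr)^j\operatorname{vol}(F)=\Bigl(\frac{2.04\sqrt n}{0.99^2}\Bigr)^j\operatorname{vol}(U)\le(2.1\sqrt n)^j\operatorname{vol}(U).\qquad\square$$

This proves (2), and hence (1). Since $\operatorname{vol}(U)^2$ is rational, we can compute a rational number between $\operatorname{vol}(U)/2$ and $\operatorname{vol}(U)$. This gives the following bound.

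**Corollary 2.4.** *For well-bounded bodies given by a weak separation oracle, $\sigma(K,j)$ can be approximated in oracle-polynomial time with accuracy at least $(18n)^{-j/2}$.*

In [6, Corollaries 2.5 and 2.6], the accuracy obtained for $j\ge2$ is $(c/n)^j$ in general, and $(c/n)^{j/2}$ only for centrally symmetric bodies.

### 2.3. The case $j=1$

For the diameter, [6] quotes a better bound from the work of Brieden et al. [5]. It is not needed for Theorem 2.3, but we include a proof for completeness. The method is that of Kochol [13] and of [5].

**Proposition 2.5.** *For a well-bounded body $K$ given by a weak separation oracle, a segment in $K$ of length at least $\frac13(\log_2n/n)^{1/2}\sigma(K,1)$ can be found in oracle-polynomial time.*

**Proof.** Keep $\varepsilon$ and $z$ from Theorem 2.3. Let $m=\lceil\log_2n\rceil$, and split the coordinates into $b=\lceil n/m\rceil\le2n/m$ blocks of size at most $m$. Compute $y(c)$ and $y(-c)$ for every nonzero integer vector $c$ that is supported on one block and has $\|c\|_1\le2m$. There are at most $b\,2^m\binom{3m}m\le n(2n)^4$ such vectors.

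Let $d$ be the difference of the endpoints of a diameter of $K(-\varepsilon)$, so that $\|d\|\ge r$. Its restriction $d'$ to some block has $\|d'\|\ge\|d\|/\sqrt b$. Round $\sqrt m\,d'/\|d'\|$ to a nearest integer vector $c$. The error has length at most $\sqrt m/2$, so $c$ is on our list and makes an angle of at most $30^\circ$ with $d'$. By (3),

$$\|y(c)-y(-c)\|\ge\frac{c^Td}{\|c\|}-2\varepsilon\ge\frac{\sqrt3\,\|d\|}{2\sqrt b}-2\varepsilon\ge\frac{\|d\|}{2\sqrt b}.$$

Take the longest of the segments $[y(c),y(-c)]$ and shrink it into $K$ by (6). By (7), the result has length at least $0.99^2\sigma(K,1)/(2\sqrt b)$, which suffices. $\square$

## 3. An upper bound

As in Bárány and Füredi [2] and in [6], we let the oracle answer as if the body were a ball, and then build a large simplex vertex by vertex in what has not been cut off. A routine computation with random signs replaces the Carl–Pajor theorem.

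**Lemma 3.1.** *Let $N\ge1$, and let $Q$ be the set of $x\in n\mathbb B^n$ that satisfy at most $N$ given constraints $|a^Tx|\le1$, each with $\|a\|=1$. Then*

$$j!\,\sigma(Q,j)\ge\Bigl(\frac n{4e\ln(4nN)}\Bigr)^{j/2}.$$

**Proof.** Put $s=\sqrt{2\ln(4nN)}$, and let $\xi$ be uniformly distributed on $\{-1,1\}^n$. Hoeffding's inequality [11] says that $\Pr(|a^T\xi|>s)\le2e^{-s^2/2}$ for each unit vector $a$. Hence $\Pr(\xi/s\notin Q)\le1/(2n)$.

If $P$ is an orthogonal projection of rank $k\ge1$, then $\|P\xi\|^2$ has mean $k$ and never exceeds $n$. The event $\xi/s\notin Q$ contributes at most $1/2$ to this mean. So some $x=\xi/s\in Q$ has $\|Px\|^2\ge k/(2s^2)$.

Starting from $v_0=0$, we can thus choose $v_1,\dots,v_j\in Q$ successively, with Gram–Schmidt vectors satisfying $\|u_i\|^2\ge(n-i+1)/(2s^2)$. The assertion follows from Proposition 1.2, since

$$n(n-1)\cdots(n-j+1)\ge(n!)^{j/n}\ge(n/e)^j.\qquad\square$$

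**Theorem 3.2.** *Suppose that a deterministic algorithm for approximating $\sigma(K,j)$ makes at most $N\ge1$ calls to the weak separation oracle on $n$-dimensional bodies presented with $r=1$ and $R=n$. Then its accuracy is at most*

$$\Bigl(\frac{16e\ln(4nN)}n\Bigr)^{j/2}.$$

*For $N=n^\beta$ with $\beta\ge2$, this is at most $(110\beta\ln n/n)^{j/2}$.*

**Proof.** Run the algorithm on $\mathbb B^n$, with the oracle that accepts $y$ if $\|y\|\le1$ and otherwise returns $y/\|y\|_\infty$. Form $Q$ as in Lemma 3.1 from the vectors $a=y/\|y\|$ of the rejected queries.

Then $\mathbb B^n\subset Q\subset n\mathbb B^n$. Each rejected $y$ satisfies $y^Tx\le\|y\|\le y^Ty$ for all $x\in Q$. All the answers are therefore valid for $Q$ too, and the algorithm returns the same estimate for both bodies. Its accuracy is consequently at most $\sigma(\mathbb B^n,j)/\sigma(Q,j)$.

Hadamard's inequality gives $j!\,\sigma(\mathbb B^n,j)\le2^j$, and Lemma 3.1 yields the first bound. For the second, use $4n^{\beta+1}\le n^{5\beta/2}$ and $40e<110$. $\square$

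Finally, we compare this with [6, Theorem 3.4]. That theorem involves an absolute constant $\rho<1$ and a threshold $t$ of about $n-\beta\log n$, assumed positive. Put $q=\beta\log n/(\rho^2n)$. Since $n!/(n-k)!\le n^k$, both bounds stated there are at least $q^{\min(j,t)/2}$. No accuracy exceeds $1$, so with $\rho^2=1/110$, Theorem 3.2 gives the bound $\min(1,q)^{j/2}\le q^{\min(j,t)/2}$. It thus implies both of them.
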